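# Limits of Multi-transport Distributional Regression beyond the Real Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-transport distributional regression predicts a response distribution by a weighted Wasserstein Fréchet mean of transported predictors and a transported reference. On an interval, least squares is known to converge at rate $n^{-1/3}$ under a continuity condition. We show that this theory does not extend to any dimension $d\ge2$ without further restrictions, even with one predictor.

For a fixed design with smooth, nearly uniform densities and a fixed smooth noise law, we construct a family of parameters on which no estimator is uniformly consistent when each response is seen through finitely many draws. The family satisfies the continuity condition, and its maps are uniformly smooth. Their Jacobians are positive definite, though not uniformly so. With fully observed responses, the minimax error also stays bounded away from zero, if the design and noise may depend on $n$ and the maps have no smoothness bound. We further give a single smooth data-generating law under which every approximate least squares estimator is inconsistent.

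Finally, consider uniformly Lipschitz maps, well-conditioned noise and a reference weight bounded below. If the transported reference gives mass $O(r^\gamma)$ to balls of radius $r$, a polynomial rate holds for every $\gamma>d-1$. Our first construction has $\gamma=d-1$, so this threshold is exact.

## 1 Introduction

Regression between probability distributions is often formulated through optimal transport. In the model of Ghodrati and Panaretos (2022a), one monotone map carries the predictor to the conditional Fréchet mean of the response. On the line, least squares estimates this map at rate $n^{-1/3}$, which is optimal over designs (Ghodrati and Panaretos, 2022b). The model extends to $\mathbb R^d$, where polynomial rates hold over Hölder classes with no uniform lower bound on the Jacobian of the map (Ghodrati and Panaretos, 2023).

Chen, Li, Bai and Lin (2026) introduced a model for several predictors. Each predictor, and a reference distribution acting as an intercept, is moved by its own map, and the results are combined by a weighted Fréchet mean. For distributions on an interval, they bound the prediction error of least squares by $O_{\mathbb P}(e_n^{1/2}+n^{-1/3})$ under a continuity condition, where $e_n$ is the optimization error. Their proofs use quantile functions, but their model, loss and continuity condition make sense in every dimension. The single-map theory suggests that only the exponent should change, at least for smooth maps.

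A known difficulty is that Fréchet means are unstable near configurations with several optimal couplings. Carlier, Delalande and Mérigot (2024) give such examples, and Letrouit (2025) uses the same mechanism for transport maps. Instability alone does not prevent learning, however. A tie between two couplings hides one bit, which the responses soon reveal. To obstruct learning, a single parameter must resolve arbitrarily many ties independently, with the predictor selecting the tie that affects the response.

We construct such parameters in every dimension $d\ge2$ and draw three conclusions.

1. *No uniform consistency.* With one predictor and known weights, the minimax prediction error can stay above a constant for all $n$. For sampled responses this happens with a fixed smooth design and uniformly smooth maps (Theorem 1). For fully observed responses it happens with bounded predictor densities, unrestricted maps, and a design and noise depending on $n$ (Theorem 2). Both families satisfy the continuity condition.
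2. *Inconsistency of least squares.* For a fixed smooth design and noise law, every approximate least squares estimator stays away from the truth when the true maps are a small multiple of the identity. This holds over all maps and over smoothness balls (Theorem 3).
3. *An exact threshold.* For Lipschitz maps, well-conditioned noise and a reference weight bounded below, polynomial rates return once the transported reference has a mass exponent larger than $d-1$ (Theorem 4). The family in Theorem 1 has exponent $d-1$.

The main construction places inside the closure of the model an analogue of the class $\{s\mapsto\sin Ns\}$, the textbook example of infinite VC dimension (Vapnik, 1995). The positive result uses standard tools and is included to locate the boundary. Its stability lemma belongs to the line of work of Carlier, Delalande and Mérigot (2024, 2025) and Han and Zhu (2026).

Section 2 collects background, Section 3 states the model in $\mathbb R^d$, and Section 4 presents the results. All proofs are in the Supplementary Material that follows.

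## 2 Preliminaries

### 2.1 Optimal Transport

Let $\mathcal S=[-2,2]^d$ and let $\xi_0$ be the uniform distribution on $\mathcal S$. We write $d_{\mathcal W}$ and $W_1$ for the Wasserstein distances of orders two and one. A coupling is *optimal* if it maximizes the expected inner product. Optimal couplings have cyclically monotone support. When the first marginal is absolutely continuous, the optimal coupling is unique and is induced by the gradient of a convex function (Brenier's theorem; see Santambrogio, 2015).

Let $\mathcal T$ consist of the maps $T:\mathcal S\to\mathcal S$ that are gradients of convex functions and for which $T\#\xi_0$ is absolutely continuous. We call $T\in\mathcal T$ *regular* if it is $C^\infty$ on $\mathcal S$ with positive definite Jacobian.

### 2.2 Wasserstein Fréchet Mean

Let $\nu_0,\dots,\nu_p$ be absolutely continuous and compactly supported, and let $\alpha$ lie in the probability simplex $\Delta^p$. Then $\sum_j\alpha_jd_{\mathcal W}^2(\cdot,\nu_j)$ has a unique minimizer, which is absolutely continuous. It is the law of $\sum_j\alpha_jZ_j$ under any coupling of $Z_j\sim\nu_j$ that maximizes $\mathbb E|\sum_j\alpha_jZ_j|^2$ (Gangbo and Święch, 1998; Agueh and Carlier, 2011). For two measures with equal weights, it is the law of the midpoint under their optimal coupling.

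### 2.3 Notation

We write $\mathfrak m(\mu)=\int|x|^2d\mu$ and identify $\mathbb R^2$ with $\mathbb C$. Total variation distance is the supremum of differences over events. We fix a smooth function $\chi$ that equals one near $\frac12\mathcal S$ and has compact support in the interior of $\mathcal S$.

## 3 Methodology

For $\theta=(\alpha,T_0,\dots,T_p)\in\Delta^p\times\mathcal T^{p+1}$ and absolutely continuous predictors $\xi=(\xi_1,\dots,\xi_p)$ on $\mathcal S$, the model of Chen et al. (2026) reads
$$
\eta=T_\varepsilon\#\Gamma_\theta(\xi),\qquad
\Gamma_\theta(\xi)=\operatorname*{arg\,min}_b\sum_{j=0}^p\alpha_j\,d_{\mathcal W}^2(b,T_j\#\xi_j).
$$
The law of $\xi$ is the *design*. On the line, Chen et al. also require the maps to fix the endpoints. Their class allows jumps, so this does not restrict the operators $\Gamma_\theta$, and we impose no boundary condition. Throughout, the noise is well conditioned.

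**Assumption 1 (Noise).** The map $T_\varepsilon$ is regular and independent of $\xi$, its Jacobian has eigenvalues in $[1/2,3/2]$, and $\mathbb ET_\varepsilon=\mathrm{id}$.

For $p=1$, we call a design and a noise law *$(l,\delta)$-mild* if, almost surely, $\xi$ has a smooth density and
$$
\|d\xi/d\xi_0-1\|_{C^l}\le\delta,\qquad\|T_\varepsilon-\mathrm{id}\|_{C^l}\le\delta .
$$

### 3.1 Prediction Error and Parameter Classes

Prediction error is measured by
$$
d_P(\Gamma,\Gamma')=\{\mathbb E\,d_{\mathcal W}^2(\Gamma(\xi),\Gamma'(\xi))\}^{1/2}.
$$
For $d=1$ this is the predictive semi-norm of Chen et al. Their Assumption 4, stated for a parameter set $\Theta_0$, is the *continuity condition*
$$
d_{\mathcal W}(\Gamma_\theta(\xi),\Gamma_{\theta'}(\xi))\le\Lambda\,d_P(\Gamma_\theta,\Gamma_{\theta'})\tag{1}
$$
for all $\theta,\theta'\in\Theta_0$ and all $\xi$ in the support of the design.

We call $\Theta_0$ *$c$-separated* if distinct members have operators at $d_P$-distance at least $c$. The parameter is then identifiable within $\Theta_0$, and (1) holds with $\Lambda=\operatorname{diam}(\mathcal S)/c$.

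Let $\Theta_{\gamma,L}$ be the set of parameters whose maps are $L$-Lipschitz, with $\alpha_0\ge1/L$ and
$$
(T_0\#\xi_0)(B(x,r))\le Lr^\gamma\qquad\text{for all }x\text{ and }r>0 .
$$

### 3.2 Estimation

The data come from $n$ independent pairs $(\xi_{(i)},\eta_i)$. Predictors are always observed exactly. Responses are either fully observed or seen through $m$ independent draws each. In the lower bounds, an estimator $\hat\Gamma$ is any measurable rule that returns a regression operator. It may use the design, the noise law and the parameter set, and its output need not belong to the model.

The least squares criteria are
$$
M_n(\theta)=\frac1n\sum_{i=1}^nd_{\mathcal W}^2(\eta_i,\Gamma_\theta(\xi_{(i)})),\qquad M(\theta)=\mathbb EM_n(\theta).
$$

## 4 Statistical Analysis

We begin with the construction behind Theorems 1 and 3. Define
$$
q(s)=\operatorname{Leb}\{u\in[0,1]:2|\sin\pi s|\sin2\pi u>1\}.
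$$
This function is continuous, even and 1-periodic. It is nondecreasing on $[0,1/2]$, with $q(0)=0$ and $q(1/2)=1/3$.

**Proposition 1 (Oscillation).** *There are absolute constants $c_0,C_0>0$ with the following property. For $d\ge2$ and each integer $k\ge20$, there is a nonzero $h\in C^\infty(\mathcal S)$ with $\int h\,d\xi_0=0$. For every sufficiently small $\lambda>0$, put*
$$
\xi^s=(1+s\lambda h)\,\xi_0,\qquad s\in[0,1].
$$
*Then there are nonatomic distributions $\mu_{s,t}$, weakly continuous in $(s,t)\in[0,1]^2$, and parameters $\theta_1,\theta_2,\dots$ with $p=1$ and weights $(\frac12,\frac12)$, such that:*

*(a) The maps of $\theta_N$ are regular and bounded in every $C^l$ uniformly in $N$. All $\theta_N$ lie in one class $\Theta_{d-1,L}$. All $\mu_{s,t}$ and $\Gamma_{\theta_N}(\xi^s)$ are supported in $\frac12\mathcal S$.*

*(b) $\sup_sd_{\mathcal W}(\Gamma_{\theta_N}(\xi^s),\mu_{s,q(Ns)})\to0$ as $N\to\infty$.*

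*(c) $\int x_1x_2\,d(\mu_{s,t}-\mu_{s,t'})\ge c_0(t-t')/k$ whenever $t\ge t'$.*

*(d) $d_{\mathcal W}(\mu_{s,t},(\frac14\mathrm{id})\#\xi_0)\le C_0/k$.*

Thus uniformly smooth maps produce predictions that oscillate with fixed amplitude and arbitrarily high frequency along a line segment of predictor densities.

### 4.1 Lower Bounds for All Estimators

**Theorem 1 (Sampled responses).** *There is an absolute constant $c>0$ such that the following holds for $d\ge2$, $p=1$, $l\ge1$ and $\delta>0$. There exist an $(l,\delta)$-mild design and noise law, a constant $L$, and an infinite $2c$-separated set $\Theta_0\subset\Theta_{d-1,L}$. Its weights are $(\frac12,\frac12)$, and its maps are regular with derivatives of each order uniformly bounded. For all $n,m\ge1$ and every estimator based on the $n$ predictors and $m$ draws from each response,*
$$
\sup_{\theta\in\Theta_0}\mathbb P_\theta\{d_P(\hat\Gamma,\Gamma_\theta)\ge c\}=1 .
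$$

The design, the noise law and $\Theta_0$ do not depend on $n$ or $m$. A fully observed response could reveal the parameter through very fine features, so that case needs a separate construction.

**Theorem 2 (Fully observed responses).** *There is an absolute constant $c>0$ such that the following holds for $d\ge2$, $p=1$, $n\ge1$ and $\delta>0$. There exist a design with $d\xi/d\xi_0\le4$, a noise law satisfying Assumption 1, and a finite $2c$-separated set $\Theta_0$ with weights $(\frac12,\frac12)$. Every estimator based on $n$ fully observed pairs satisfies*
$$
\max_{\theta\in\Theta_0}\mathbb P_\theta\{d_P(\hat\Gamma,\Gamma_\theta)\ge c\}\ge1-\delta .
$$

*Remark 1.* In both theorems, (1) holds on $\Theta_0$ with $\Lambda$ depending only on $d$. In Theorem 2, the design, noise law and $\Theta_0$ depend on $n$, and the maps obey no smoothness bound. We do not know whether Theorem 1 remains true for fully observed responses.

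### 4.2 Inconsistency of Least Squares

The hard parameters in Theorem 1 have nearly singular Jacobians. Their presence in the search space is enough to defeat least squares, even when the true maps have condition number one.

**Theorem 3.** *Let $d\ge2$, $p=1$, $l\ge1$ and $\delta>0$. Let $\mathcal T'$ be either $\mathcal T$ or the set of regular maps with $C^l$ norm at most some $B>0$, and put $\Theta'=\Delta^1\times\mathcal T'\times\mathcal T'$. There is an $(l,\delta)$-mild design and noise law such that, for every sufficiently small $\rho>0$, the true parameter*
$$
\alpha^*=(\tfrac12,\tfrac12),\qquad T_0^*=T_1^*=\rho\,\mathrm{id}
$$
*has the following property. For some $c>0$, every sequence $\hat\theta_n\in\Theta'$ with $M_n(\hat\theta_n)-\inf_{\Theta'}M_n=o_{\mathbb P}(1)$ satisfies*
$$
\mathbb P\{d_P(\Gamma_{\hat\theta_n},\Gamma_{\theta^*})\ge c\}\to1 .
$$

*Remark 2.* Here the responses are fully observed and the data-generating law is fixed. Condition (1) is not asserted on $\Theta'$. The proof shows that fitting the noise inflates the second moment of the fitted distributions, and that this inflation carries over to new predictors.

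### 4.3 The Threshold for Uniform Consistency

**Theorem 4.** *Let $d,p\ge1$, $\gamma\in(d-1,d]$ and $\beta=(\gamma-d+1)/(\gamma-d+2)$. Suppose Assumption 1 holds and $\theta^*\in\Theta_{\gamma,L}$. Let $\hat\theta\in\Theta_{\gamma,L}$ satisfy $\mathbb E\{M_n(\hat\theta)-\inf_{\Theta_{\gamma,L}}M_n\}\le e_n$. Then, for every design,*
$$
\mathbb E\,d_P^2(\Gamma_{\hat\theta},\Gamma_{\theta^*})\le C\,\{e_n+n^{-\beta/(2\beta+d)}\},
$$
*where $C$ depends only on $d,p,\gamma,L$. If each response is seen through $m$ draws, least squares applied to the empirical measures achieves $e_n\le Cm^{-1/(d+1)}$.*

*Remark 3.* Take $d\ge2$, $p=1$ and $L$ large, with the observation scheme of Theorem 1. As $n,m\to\infty$, the minimax error over $\Theta_{\gamma,L}$, all designs and all noise laws in Assumption 1 tends to zero if $\gamma>d-1$. It stays bounded away from zero if $\gamma=d-1$. A uniform lower bound on the Jacobian of $T_0$ gives $\gamma=d$. We do not claim that the exponent in Theorem 4 is optimal.

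## Supplementary Material

### S1 Proof of Proposition 1

It suffices to treat $d=2$. For $d>2$, append the coordinates $x_3/4,\dots,x_d/4$ to both maps and let $h$ depend only on $(x_1,x_2)$. Products of optimal couplings are optimal. Each Fréchet mean is therefore the planar one times the uniform law on $[-\frac12,\frac12]^{d-2}$, and we extend $\mu_{s,t}$ in the same way.

We first build an auxiliary transport problem with a tie at every radius in an interval. We then embed it in the model and break the ties.

#### S1.1 A problem with many ties

Put $\vartheta=\pi/k$ and $I=[\frac12,\frac34]$. Fix the following objects.

- A measure $\sigma$ on $\mathcal S$ of mass $1-\pi/16$, with a smooth radial density that vanishes for $|z|\le1+\vartheta$ and equals $1/16$ for $|z|\ge1+2\vartheta$.
- A smooth distribution function $F$ whose density $f$ is positive exactly on $(\vartheta,1)$, with $F(r)=r^2$ on $[2\vartheta,1-\vartheta]$.
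- A smooth function $g$ with values in $[0,1]$, supported in $(\frac13,\frac45)$ and equal to one on $I$.

Take $\lambda\le\vartheta$ with $\lambda|g'|\le\frac13$. Then $F_s=F+s\lambda g$ is a distribution function, strictly increasing on $(\vartheta,1)$, and
$$
|F_s^{-1}(u)-\sqrt u|\le3\vartheta .\tag{2}
$$
Let $U$ be uniform on $(0,1)$, and let $\Phi$ be independent and uniform on $\{1+2j\vartheta:0\le j<k\}$. Define
$$
\nu=\sigma+\tfrac\pi{16}\operatorname{Law}\big(F^{-1}(U)e^{\mathrm i\Phi}\big),\qquad
\nu_s'=\sigma+\tfrac\pi{16}\operatorname{Law}\big(F_s^{-1}(U)e^{\mathrm i(\Phi+\vartheta)}\big).
$$
Inside the unit disc, these measures live on two interlaced sets of $k$ rays. No ray is horizontal or vertical.

For measurable $t:(0,1)\to[0,1]$, define a coupling $\Pi_{s,t}$ as follows. It leaves $\sigma$ in place and pairs $F^{-1}(U)e^{\mathrm i\Phi}$ with $F_s^{-1}(U)e^{\mathrm i(\Phi\pm\vartheta)}$. Given $(U,\Phi)$, the plus sign has probability $t(U)$.

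**Lemma S1.** *The optimal couplings of $\nu$ and $\nu_s'$ are exactly the $\Pi_{s,t}$.*

*Proof.* Let $S=F_s^{-1}\circ F$ on $(\vartheta,1)$, extended by the identity to $[0,\infty)$. Put $\psi(r)=\int_0^rS$ and $\psi^*(r)=\int_0^rS^{-1}$. By Young's inequality,
$$
Y(r,r')=\psi(r)+\psi^*(r')-rr'\ge0,
$$
with equality exactly when $r'=S(r)$. If $r\le1$ and $r'\ge1+\vartheta$, then
$$
Y(r,r')=\int_{S(r)}^{r'}\{S^{-1}(v)-r\}\,dv\ge\vartheta^2/2 .
$$
The same bound holds with the roles of $r$ and $r'$ exchanged.

Let $A(z)=\psi(|z|)\cos\vartheta$ for $|z|\le1$ and $A(z)=\psi(|z|)$ otherwise. Define $A^*$ from $\psi^*$ likewise. On the product of the two supports, consider the gap $A(z)+A^*(w)-\langle z,w\rangle$.

- If both points lie outside the unit disc, the gap is $|z-w|^2/2$.
- If exactly one does, the gap is at least $\vartheta^2/2-(1-\cos\vartheta)>0$, since $\psi(1),\psi^*(1)\le1$.
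- If neither does, their angle is an odd multiple of $\vartheta$. The gap is nonnegative, and it vanishes exactly when $|w|=S(|z|)$ and the rays are adjacent.

The gap vanishes $\Pi_{s,t}$-almost surely. Hence a coupling is optimal if and only if it is concentrated on the zero set of the gap. Given a radius inside the disc, such a coupling lives on the edges of a $2k$-cycle and has uniform marginals. It is therefore a mixture of the two perfect matchings of the cycle. ∎

For $k\ge3$ we have $\mathbb E\{\cos\Phi\sin(\Phi\pm\vartheta)\}=\pm\frac12\sin\vartheta$. Write $r=F^{-1}(u)$ and $r'=F_s^{-1}(u)$. For bounded $\varphi$, it follows that
$$
\int\varphi(|z|,|w|)\,z_1w_2\,d(\Pi_{s,t}-\Pi_{s,t'})
=\frac{\pi\sin\vartheta}{16}\int_0^1(t-t')(u)\,\varphi(r,r')\,rr'\,du .\tag{3}
$$

Let $I_s=F_s(I)=[\frac14+s\lambda,\frac9{16}+s\lambda]$. For a number $t\in[0,1]$, define $\mu_{s,t}$ as the law of $\frac14(z_1,w_2)$ under $\Pi_{s,t\mathbf 1_{I_s}}$. It is weakly continuous in $(s,t)$. It is nonatomic because its first marginal has a density.

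On $I_s$ we have $r,r'\ge\frac12$, so (3) with $\varphi=1$ gives (c).

For (d), a radial rearrangement moves $\sigma$ to the restriction of $\xi_0$ outside the unit disc, with displacement at most $2\vartheta$. Inside the disc, compare $(z_1,w_2)$ with $\sqrt Ue^{\mathrm i(\Phi+V)}$, where $V$ is independent and uniform on $[-\vartheta,\vartheta]$. This point is uniform on the disc, and by (2) its distance from $(z_1,w_2)$ is $O(\vartheta)$.

#### S1.2 The predictors

The first marginal of $\nu$ and the second marginal of $\nu_0'$ have smooth positive densities on $[-2,2]$. Take the Knothe–Rosenblatt maps from $\xi_0$ to these two measures, with opposite orders of coordinates:
$$
K_0(x)=(\tau_0(x_1),G(x)),\qquad K_1(y)=(H(y),\tau_1(y_2)).
$$
Here $\tau_0,\tau_1$ are smooth with positive derivatives. The functions $G$ and $H$ are rescaled conditional quantile functions. They are bounded, $G$ is nondecreasing in $x_2$, and $H$ is nondecreasing in $y_1$.

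Fix a ray of $\nu_0'$ with angle $\phi$, and suppose $r=\tau_1(y_2)/\sin\phi\in(\vartheta,1)$. The values of $y_1$ that $K_1$ sends to this ray form a nondegenerate interval with endpoints $y^-(y_2)<y^+(y_2)$. These endpoints are affine functions of the conditional mass to the left of the ray, without and with the atom on the ray. They are smooth in $y_2$, because $f$ and the density of $\sigma$ are smooth and the rays do not cross.

Let $\upsilon$ be a smooth probability density with compact support in $(0,1)$. On the region just described, set
$$
h(y)=\frac{g'(r)}{f(r)}\,\upsilon\!\left(\frac{y_1-y^-}{y^+-y^-}\right).
$$
Do this for each ray, and put $h=0$ elsewhere. Each piece has compact support in its region, so $h$ is smooth. Under $\xi_0$, the conditional mean of $h$ given $K_1$ is $g'/f$ on the rays and zero off them. Hence $\int h\,d\xi_0=0$ and
$$
K_1\#\xi^s=\nu_s' .
$$
The function $h$ does not depend on $\lambda$. We require $\lambda|h|\le\frac12$.

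#### S1.3 The maps

Fix $N$. Define the Lipschitz functions
$$
a(r)=\cos\{2\pi NF(r)/\lambda\},\qquad b(r)=a(r)+1+N\operatorname{dist}(r,I),
$$
and the functional
$$
\mathcal J(\Pi)=\int\{a(|z|)-b(|w|)\}z_1w_2\,d\Pi .
$$
For $\epsilon>0$, put
$$
G_\epsilon=G+\epsilon\,a(|K_0|)\,\tau_0(x_1),\qquad H_\epsilon=H-\epsilon\,b(|K_1|)\,\tau_1(y_2).
$$
With $z=K_0(x)$ and $w=K_1(y)$, we have the identity
$$
\tau_0(x_1)H_\epsilon(y)+G_\epsilon(x)\tau_1(y_2)=\langle z,w\rangle+\epsilon\{a(|z|)-b(|w|)\}z_1w_2 .\tag{4}
$$

For small $\epsilon$, the function $v\mapsto v+\epsilon\,a(|(z_1,v)|)z_1$ is increasing, so $G_\epsilon$ is nondecreasing in $x_2$. Mollifying and adding a small multiple of $x_2$ gives a smooth $\tilde G$ with $\partial_2\tilde G>0$ and $\|\tilde G-G_\epsilon\|_{L^1(\xi_0)}\le\epsilon^2$. In the same way, obtain $\tilde H$ from $H_\epsilon$, with $\partial_1\tilde H>0$. For $\epsilon'>0$, define
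$$
T_0(x)=\tfrac12\nabla\Big\{\int_0^{x_1}\tau_0+\epsilon'\int_0^{x_2}\tilde G(x_1,v)\,dv\Big\},
$$
$$
T_1(y)=\tfrac12\nabla\Big\{\int_0^{y_2}\tau_1+\epsilon'\int_0^{y_1}\tilde H(v,y_2)\,dv\Big\}.
$$
This use of anisotropic scaling to connect triangular maps with gradients is in the spirit of Carlier, Galichon and Santambrogio (2010).

The Jacobian of $T_0$ has first diagonal entry $\frac12\tau_0'+O(\epsilon')$ and determinant $\frac14\epsilon'\tau_0'\partial_2\tilde G+O(\epsilon'^2)$. The case of $T_1$ is symmetric. We may therefore choose $\epsilon'$, depending on $\epsilon$, so small that:

- both maps are regular;
- they are within $\epsilon$ in $C^N$ of $(\frac12\tau_0(x_1),0)$ and $(0,\frac12\tau_1(y_2))$, respectively;
- $4\langle T_0(x),T_1(y)\rangle/\epsilon'$ is uniformly within $\epsilon^2$ of $\tau_0(x_1)\tilde H(y)+\tilde G(x)\tau_1(y_2)$.

Let $(X,X')$ be any coupling of $\xi_0$ and $\xi^s$, and let $\Pi$ be the law of $(K_0(X),K_1(X'))$. By (4), uniformly in $s$ and in the coupling,
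$$
\frac4{\epsilon'}\mathbb E\langle T_0(X),T_1(X')\rangle=\int\langle z,w\rangle\,d\Pi+\epsilon\mathcal J(\Pi)+O(\epsilon^2).\tag{5}
$$
By gluing, every coupling of $\nu$ and $\nu_s'$ arises in this way. So does every coupling of $T_0\#\xi_0$ and $T_1\#\xi^s$, with $T_j$ in place of $K_j$.

Let $\Pi^{\epsilon,s}$ come from a maximizer of the left side of (5). The Fréchet mean of $T_0\#\xi_0$ and $T_1\#\xi^s$ is then within $O(\epsilon)$ of the law of $\frac14(z_1,w_2)$ under $\Pi^{\epsilon,s}$.

#### S1.4 Breaking the ties

Compare $\Pi^{\epsilon,s}$ with any $\Pi_{s,t}$ in (5). Since $\Pi_{s,t}$ is optimal, we obtain both
$$
\int\langle z,w\rangle\,d\Pi^{\epsilon,s}\ge\int\langle z,w\rangle\,d\Pi_{s,t}-O(\epsilon)
\quad\text{and}\quad
\mathcal J(\Pi^{\epsilon,s})\ge\mathcal J(\Pi_{s,t})-O(\epsilon).
$$
Keep $N$ fixed, and let $\epsilon_j\to0$ and $s_j\to s$. For each fixed $t$ we have $\Pi_{s_j,t}\to\Pi_{s,t}$. By Lemma S1, every limit point of $\Pi^{\epsilon_j,s_j}$ is therefore some $\Pi_{s,t_*}$, where $t_*$ maximizes $\mathcal J(\Pi_{s,t})$. By (3), almost everywhere, $t_*(u)=1$ where $a(r)>b(r')$ and $t_*(u)=0$ where $a(r)<b(r')$.

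For $u\in I_s$ we have $F(r)=u$ and $F(r')=u-s\lambda$, so
$$
a(r)-b(r')=-2\sin(\pi Ns)\sin(2\pi Nu/\lambda-\pi Ns)-1 .
$$
This function of $u$ has period $\lambda/N$ and isolated zeros. It is positive on a fraction $q(Ns)$ of each period. If $\operatorname{dist}(r',I)>1/N$, then $a(r)<b(r')$. The remaining values of $u$ have measure $O(1/N)$. Hence
$$
\sup_v\Big|\int_0^v\{t_*-q(Ns)\mathbf 1_{I_s}\}\,du\Big|\le C/N,
$$
with $C$ independent of $s$ and $N$.

The integral of a 1-Lipschitz function against $\Pi_{s,t}-\Pi_{s,t'}$ has the form $\int(t-t')\Psi\,du$. Here $\Psi$ is a bounded Lipschitz function of the monotone functions $r$ and $r'$, so its variation is uniformly bounded. Integration by parts gives
$$
W_1(\Pi_{s,t_*},\Pi_{s,q(Ns)\mathbf 1_{I_s}})\le C'/N .
$$
Since $s\mapsto\Pi_{s,q(Ns)\mathbf 1_{I_s}}$ is continuous, compactness yields
$$
\limsup_{\epsilon\to0}\,\sup_sW_1(\Pi^{\epsilon,s},\Pi_{s,q(Ns)\mathbf 1_{I_s}})\le C'/N .
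$$
Define $\theta_N$ by taking $\epsilon\le1/N$ sufficiently small. This proves (b).

The $C^N$ approximation in S1.3 gives the derivative bounds and the support condition in (a). For small $\epsilon$ it also gives $\partial_1T_{0,1}\ge\frac14\min\tau_0'$. The preimage under $T_0$ of a disc of radius $r$ thus meets each horizontal line in length $O(r)$. So all $\theta_N$ lie in one class $\Theta_{1,L}$, and the product extension has exponent $d-1$. ∎

### S2 Proof of Theorem 1

**Lemma S2.** *Let $\Theta_1$ be finite and $2c$-separated. Suppose that for each predictor value there are $K$ laws such that, for every $\theta\in\Theta_1$, the conditional law of the observed response is within $\iota$ of one of them in total variation. Then every estimator satisfies*
$$
\min_{\theta\in\Theta_1}\mathbb P_\theta\{d_P(\hat\Gamma,\Gamma_\theta)<c\}\le K^n/|\Theta_1|+n\iota .
$$

*Proof.* Condition on the predictors. For each $\theta$, the law of the data is within $n\iota$ of one of $K^n$ product laws. The events in the display are disjoint as $\theta$ varies, so their conditional probabilities sum to at most $K^n+n\iota|\Theta_1|$. Now average over the predictors. ∎

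Apply Proposition 1 with $k=20$, and let the predictor be $\xi^s$ with $s$ uniform on $[0,1]$. Take $\lambda$ so small that $\lambda\|h\|_{C^l}\le\delta$.

*Separation.* The function $x_1x_2$ is 2-Lipschitz on $\frac12\mathcal S$, so (c) gives $d_{\mathcal W}(\mu_{s,t},\mu_{s,t'})\ge c_0|t-t'|/40$. For $N<N'$, the function $q(N's)$ has no Fourier component at frequency $N$. Therefore
$$
\int_0^1\{q(Ns)-q(N's)\}\cos(2\pi Ns)\,ds=\int_0^1q(s)\cos(2\pi s)\,ds .
$$
The right side is nonzero, because $q$ is even and is monotone and nonconstant on $[0,\frac12]$. The functions $q(N\cdot)$ are thus uniformly separated in $L^2$. By (b), $\Theta_0=\{\theta_N:N\ge N_0\}$ is $2c$-separated for large $N_0$ and an absolute $c>0$.

*Noise.* Enumerate the monomials as $P_1,P_2,\dots$, and let $V_j$ be independent and uniform on $[-1,1]$. Set
$$
T_\varepsilon=\mathrm{id}+\nabla\Big(\chi\sum_jw_jV_jP_j\Big).
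$$
Choose $w_j>0$ so small that the series converges with all derivatives, $\|T_\varepsilon-\mathrm{id}\|_{C^l}\le\delta$, and the eigenvalue bounds of Assumption 1 hold. This map is a diffeomorphism of $\mathbb R^d$ equal to the identity off $\mathcal S$, so it preserves $\mathcal S$.

*Continuity of the experiment.* For $\mathbf x=(x^1,\dots,x^m)\in(\frac12\mathcal S)^m$, let $Q_{\mathbf x}$ be the law of $(T_\varepsilon(x^i))_{i\le m}$. We claim that $Q_{\mathbf x}$ is continuous in total variation at every tuple of distinct points.

Polynomials can interpolate arbitrary gradients at distinct points. Hence, for some $J$, the vector $(T_\varepsilon(x^i))_i$ is a surjective affine function of $(V_1,\dots,V_J)$, given the other $V_j$. Its coefficients are continuous in $\mathbf x$. Append fixed linear coordinates to make this affine map invertible. The image law is uniform on a parallelepiped, and it varies continuously in total variation. Projecting, and averaging over the other $V_j$, proves the claim.

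For $\mu$ on $\frac12\mathcal S$, the law of $m$ draws from $T_\varepsilon\#\mu$ is $Q_\mu=\int Q_{\mathbf x}\,d\mu^{\otimes m}(\mathbf x)$. By Skorokhod representation and dominated convergence, $\mu\mapsto Q_\mu$ is continuous in total variation at each nonatomic $\mu$.

*Conclusion.* Fix $\iota>0$. Cover the compact set $\{\mu_{s,t}\}$ by finitely many open sets, say $K$, on each of which $Q_\mu$ is within $\iota$ of a fixed law. By (b), for all large $N$ their union contains every $\Gamma_{\theta_N}(\xi^s)$. Apply Lemma S2 to arbitrarily large finite sets of such $\theta_N$. This gives
$$
\inf_{\theta\in\Theta_0}\mathbb P_\theta\{d_P(\hat\Gamma,\Gamma_\theta)<c\}\le n\iota .
$$
Since $\iota$ is arbitrary, the theorem follows. ∎

### S3 Proof of Theorem 2

*Encoding.* By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), for $D\ge8$ there is $\Omega\subset\{\pm1\}^D$ with $|\Omega|\ge2^{D/8}$ and pairwise Hamming distances at least $D/8$. Choose $D$ so that $2^n/|\Omega|\le\delta/2$.

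Let $\Psi(x)=\operatorname{Im}(x_1+\mathrm ix_2)^4$. For $r,r'\in[\frac12,1]$, the argument of $r+r'e^{\mathrm i\pi/4}$ lies strictly between $0$ and $\pi/4$. By compactness, there is an absolute $c_1\in(0,1]$ with
$$
c_1\le\pm\Psi\big(\mathrm i^j(r+r'e^{\pm\mathrm i\pi/4})/2\big)\le1\qquad\text{for all integers }j.\tag{6}
$$

Take distinct primes $p_1,\dots,p_D>4/c_1$, with product $N$. Let $s_\ell\in\{1,\dots,N\}$ equal $1$ modulo $p_\ell$ and $0$ modulo the other primes. For $\omega\in\Omega$, put $a_\omega(i)=\sum_\ell\omega_\ell\,(i\bmod p_\ell)$. Then
$$
a_\omega(i+s_\ell)-a_\omega(i)=
\begin{cases}\omega_\ell,&i\not\equiv-1\pmod{p_\ell},\\-(p_\ell-1)\omega_\ell,&i\equiv-1\pmod{p_\ell}.\end{cases}\tag{7}
$$
As in two-query decoding of the Hadamard code, each difference depends on a single bit.

*A discrete matching.* Put $r_i=\frac12+\frac i{4N}$. In the first coordinate plane, for $j=0,1,2,3$, define
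$$
z_{ij}^\omega=r_i\,\mathrm i^je^{\mathrm i\epsilon a_\omega(i)}\quad(1\le i\le N),\qquad
w_{ij}^\omega=r_i\,\mathrm i^je^{\mathrm i\pi/4+\mathrm i\epsilon a_\omega(i)}\quad(1\le i\le2N).
$$
For each $\ell$, we match the points $z_{ij}^\omega$ to the points $w_{ij}^\omega$ with $s_\ell<i\le s_\ell+N$.

At $\epsilon=0$, each inner product is at most the product of the radii divided by $\sqrt2$, with equality for adjacent rays. By the rearrangement inequality, the optimal matchings send ring $i$ to ring $i+s_\ell$. Each ring turns by either $\pi/4$ or $-\pi/4$.

For small $\epsilon>0$, an optimal matching is among these. Ring $i$ contributes
$$
4r_ir_{i+s_\ell}\cos\big(\pm\pi/4+\epsilon\{a_\omega(i+s_\ell)-a_\omega(i)\}\big).
$$
By (7), the optimal matching is unique and depends only on $(\ell,\omega_\ell)$. A fraction $1-1/p_\ell$ of the rings turn in direction $-\omega_\ell$.

*Design and noise.* These are chosen before $\epsilon$. Let $w_{ij}$ denote the points at $\epsilon=0$. By Brenier's theorem, there are constants $b_{ij}$ such that the $8N$ cells on which $\max_{ij}\{\langle w_{ij},x\rangle-b_{ij}\}$ is affine have equal volume in $\mathcal S$. In the interior of each cell, choose a compact set $C_{ij}$ with half its volume.

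Let $\xi^{(\ell)}$ be uniform on the union of the $C_{ij}$ with $s_\ell<i\le s_\ell+N$. Then $d\xi^{(\ell)}/d\xi_0\le4$. The design picks $\ell$ uniformly from $\{1,\dots,D\}$.

Let $E$ be the finite set of midpoints of matched pairs, over all $(\ell,\omega_\ell)$, evaluated at $\epsilon=0$. For fixed $(\ell,\omega_\ell)$ the $4N$ midpoints are distinct, because their modulus increases strictly with $i$. Choose smooth cutoffs $\chi_e$, $e\in E$, equal to one near $e$ and with disjoint supports in the interior of $\mathcal S$. Put
$$
T_\varepsilon(x)=x+\nabla\sum_{e\in E}\chi_e(x)\langle V_e,x\rangle .
$$
The $V_e$ are independent and uniform on a centered ball small enough for Assumption 1. Near $e$, the noise is translation by $V_e$.

*Maps.* Take $\epsilon$ small, and then $\varrho\in(0,\epsilon)$ much smaller. Let $T_0^\omega$ be the Brenier map from $\xi_0$ to the equal mixture of the uniform laws on $z_{ij}^\omega+\varrho\mathcal S$.

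Let $T_1^\omega$ be $\varrho\,\mathrm{id}$ plus the gradient of a narrow mollification of $\max_{ij}\{\langle w_{ij}^\omega,x\rangle-b_{ij}\}$. This map is regular, and it equals $w_{ij}^\omega+\varrho x$ on $C_{ij}$. Let $\theta_\omega$ have these maps and equal weights.

The measures $T_0^\omega\#\xi_0$ and $T_1^\omega\#\xi^{(\ell)}$ each consist of $4N$ small components of equal mass. For small $\varrho$, their optimal coupling follows the discrete matching. Otherwise, Birkhoff's theorem would give another permutation all of whose pairs of components are charged. Choose one support point in each such pair. Rematching these points by the discrete optimum would increase the sum of inner products, contradicting cyclical monotonicity.

Within each matched pair the coupling is optimal, and optimal couplings commute with translations. Thus $\Gamma_{\theta_\omega}(\xi^{(\ell)})$ has $4N$ components of diameter $O(\varrho)$, whose shapes depend only on $(\ell,\omega_\ell)$. The other bits of $\omega$ only translate these components by $O(\epsilon)$ from the corresponding points of $E$.

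*Conclusion.* Given $(\ell,\omega_\ell)$, the response is a fixed function of the vector $(V_e+u_e^\omega)_e$, where the shifts $u_e^\omega$ are $O(\epsilon)$. For small $\epsilon$, the law of this vector is within $\delta/(2n)$ of that of $(V_e)_e$ in total variation. The approximation hypothesis of Lemma S2 therefore holds with $K=2$ and $\iota=\delta/(2n)$.

By (6) and the choice of primes, for small $\epsilon$,
$$
-\omega_\ell\int\Psi\,d\Gamma_{\theta_\omega}(\xi^{(\ell)})\ge c_1/4 .
$$
The function $\Psi$ is Lipschitz on $\mathcal S$ with an absolute constant, and distinct words of $\Omega$ differ in at least $D/8$ positions. Hence $\{\theta_\omega:\omega\in\Omega\}$ is $2c$-separated for an absolute $c>0$. Lemma S2 completes the proof. ∎

### S4 Proof of Theorem 3

Let $Q(x)=x_1x_2$ and $T_\varepsilon=\mathrm{id}+V\nabla(\chi Q)$, where $V=\pm v$ with equal probabilities. Fix $v\in(0,\frac12]$ small enough for Assumption 1 and mildness. Choose $k\ge20$ so large that
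$$
c_2:=\frac{vc_0}{3k}-\frac{2(C_0+1)^2}{k^2}>0 .
$$
Use the predictors $\xi^s$ of Proposition 1, with $s$ uniform on $[0,1]$. Take $\lambda$ small enough for mildness and for $\sup_sd_{\mathcal W}(\xi^s,\xi_0)\le1/k$.

For $\rho\le\frac14$, the noise is linear on the support of $\Gamma_{\theta^*}(\xi^s)$. Fréchet means commute with dilations, so we may multiply all responses and maps by $R=1/(4\rho)$. The true maps become $\frac14\mathrm{id}$, with Fréchet mean denoted by $\mu_s^*$. The response becomes
$$
\eta=(\mathrm{id}+V\nabla Q)\#\mu_s^* .
$$
The data no longer depend on $R$. The search space becomes $R\Theta'$, which increases with $R$.

Put $M^*=\mathbb E\,d_{\mathcal W}^2(\eta,\mu_s^*)$ and $\mathfrak m^*=\mathbb E\,\mathfrak m(\mu_s^*)$. Since $\mathrm{id}+V\nabla Q$ is an optimal map and $\mathbb EV=0$,
$$
\mathbb E\,\mathfrak m(\eta)=\mathfrak m^*+M^* .\tag{8}
$$

*Step 1: the minimum converges.* For each $\theta$, the criterion $M_n(\theta)$ is continuous in $s_1,\dots,s_n$, so its infimum is measurable. The criterion $M_{n+1}$ is the average of its leave-one-out versions. Hence $\mathbb E\inf_{R\Theta'}M_n$ is nondecreasing in $n$. The losses are bounded, so the bounded differences inequality gives
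$$
\inf_{R\Theta'}M_n\to\mathcal M(R)\quad\text{in probability}.
$$
The constant $\mathcal M(R)$ is nonnegative and nonincreasing in $R$. In particular, $\mathcal M(R)-\mathcal M(2R)\to0$ as $R\to\infty$.

*Step 2: the model fits the noise.* Let $(Z,Z')$ be an optimal coupling of $\mu_s^*$ and $\mu_{s,t}$. By (d), $\mathbb E|Z-Z'|^2\le(C_0+1)^2/k^2$. We have
$$
Q(Z')-Q(Z)=\langle\nabla Q(Z),Z'-Z\rangle+Q(Z'-Z).
$$
Coupling $Z+V\nabla Q(Z)$ with $Z'$ and expanding the square therefore gives
$$
d_{\mathcal W}^2(\eta,\mu_{s,t})\le d_{\mathcal W}^2(\eta,\mu_s^*)-2V\int Q\,d(\mu_{s,t}-\mu_s^*)+\frac{2(C_0+1)^2}{k^2}.
$$
Set $t_i=\frac13$ if $V_i=v$ and $t_i=0$ otherwise. By (c),
$$
\mathbb E\,d_{\mathcal W}^2(\eta_i,\mu_{s_i,t_i})\le M^*-c_2 .
$$

Almost surely, $1,s_1,\dots,s_n$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, there is a sequence $N\to\infty$ along which $q(Ns_i)\to t_i$ for every $i\le n$. For large $R$, (a) shows that all $\theta_N$ belong to $R\Theta'$. Then (b) gives
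$$
\inf_{R\Theta'}M_n\le\frac1n\sum_id_{\mathcal W}^2(\eta_i,\mu_{s_i,t_i}),
\qquad\text{so}\qquad\mathcal M(R)\le M^*-c_2 .\tag{9}
$$

*Step 3: fitted second moments are too large.* Let $\hat\theta\in R\Theta'$ be the rescaled estimator, so that $M_n(\hat\theta)=\mathcal M(R)+o_{\mathbb P}(1)$. Write $t\hat\theta$ for the parameter with both maps multiplied by $t>0$. Optimal couplings are preserved by dilation, so
$$
M_n(t\hat\theta)=A_n-2tB_n+t^2D_n,
$$
where $B_n$ does not depend on $t$ and
$$
A_n=\frac1n\sum_i\mathfrak m(\eta_i),\qquad D_n=\frac1n\sum_i\mathfrak m(\Gamma_{\hat\theta}(\xi^{s_i})).
$$
The triangle inequality gives $D_n^{1/2}\le A_n^{1/2}+M_n(\hat\theta)^{1/2}$. Thus $D_n\le C+o_{\mathbb P}(1)$, with $C$ independent of $R$.

Fix $u\in(0,1]$ with $uC\le c_2/4$. For all large $R$ we have $\mathcal M(R)-\mathcal M(2R)\le uc_2/4$. Since $(1+u)\hat\theta\in2R\Theta'$,
$$
-2u(B_n-D_n)+u^2D_n=M_n((1+u)\hat\theta)-M_n(\hat\theta)\ge-uc_2/4-o_{\mathbb P}(1).
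$$
Hence $2(B_n-D_n)\le c_2/2+o_{\mathbb P}(1)$. Together with (8) and (9), this gives
$$
D_n=A_n-M_n(\hat\theta)-2(B_n-D_n)\ge\mathfrak m^*+c_2/2-o_{\mathbb P}(1).\tag{10}
$$

*Step 4: the excess carries over to new predictors.* For $\theta\in R\Theta'$, Section 2.2 gives
$$
\mathfrak m(\Gamma_\theta(\xi^s))=\max\mathbb E|\alpha_0T_0(X)+\alpha_1T_1(X')|^2,
$$
where the maximum is over couplings of $\xi_0$ and $\xi^s$. The integrand is at most $4dR^2$, and $\xi^s,\xi^{s'}$ are within $|s-s'|$ in total variation. This function of $s$ is therefore $4dR^2$-Lipschitz, for every $\theta$.

The empirical law of the $s_i$ converges to the uniform law in $W_1$. So (10) remains true with $D_n$ replaced by $\int_0^1\mathfrak m(\Gamma_{\hat\theta}(\xi^s))\,ds$. Finally, $\mathfrak m^{1/2}$ is the Wasserstein distance to the point mass at zero. The triangle inequality yields
$$
d_P(\Gamma_{\hat\theta},\Gamma_{\theta^*})\ge(\mathfrak m^*+c_2/2)^{1/2}-(\mathfrak m^*)^{1/2}-o_{\mathbb P}(1)
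$$
in the rescaled problem. Dividing by $R$ proves the theorem. ∎

### S5 Proof of Theorem 4

Constants in this section depend only on $d,p,\gamma,L$. The next lemma uses the fact that a convex function has large second differences only on a small set, an idea exploited by Carlier, Delalande and Mérigot (2025).

**Lemma S3.** *Let $\theta,\theta'\in\Theta_{\gamma,L}$ satisfy $\sum_j\|\alpha_jT_j-\alpha_j'T_j'\|_\infty\le\epsilon\le1$. Then $W_1(\Gamma_\theta(\xi),\Gamma_{\theta'}(\xi))\le C\epsilon^\beta$ for all $\xi$.*

*Proof.* Put $\nu_j=T_j\#\xi_j$ and $\bar z=\sum_j\alpha_jz_j$. Multi-marginal Kantorovich duality (Kellerer, 1984) provides continuous functions $u_j$ such that
$$
\mathcal G(z_0,\dots,z_p)=\sum_ju_j(z_j)-\tfrac12|\bar z|^2\ge0\quad\text{on }\mathcal S^{p+1},
$$
with mean zero under a maximizing coupling of the $\nu_j$. Replace $u_0$ by
$$
u(z_0)=\sup_{z_1,\dots,z_p\in\mathcal S}\Big\{\tfrac12|\bar z|^2-\sum_{j\ge1}u_j(z_j)\Big\}.
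$$
This preserves both properties. The function $u$ is convex on $\mathbb R^d$, with Lipschitz constant at most $C$ on a fixed large ball.

Fix $r\in(0,1]$, and let $\mathbf e_i$ be the coordinate vectors. The definition of $u$ gives
$$
u(z_0\pm r\mathbf e_i)\ge u(z_0)-\mathcal G\pm\alpha_0r\bar z_i .
$$
Define
$$
J_i(z)=\frac{u(z+r\mathbf e_i)-u(z)}{\alpha_0r},\qquad E_i(z)=u(z+r\mathbf e_i)+u(z-r\mathbf e_i)-2u(z).
$$
The two inequalities imply
$$
|\bar z_i-J_i(z_0)|\le\{\mathcal G+E_i(z_0)\}/(\alpha_0r).\tag{11}
$$

We claim that $\int E_i\,d\nu_0\le Cr^{2+\gamma-d}$. By mollification, assume $u$ is smooth. Subtract its tangent plane at $z$, so that $u\ge0$ and $u(z)=0$. By convexity, $u(z\pm r\mathbf e_i)$ is at most $2^d$ times the average of $u$ over $B(z,2r)$. That average is at most $2r$ times the average radial derivative on $\partial B(z,2r)$. The divergence theorem gives
$$
E_i(z)\le Cr^{2-d}\int_{B(z,2r)}\Delta u .
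$$
Integrate against $\nu_0$, and use Fubini's theorem with $\nu_0(B(x,2r))\le L(2r)^\gamma$. The integral of $\Delta u$ over a fixed ball is bounded in terms of the Lipschitz constant. This proves the claim.

Now couple $X_j\sim\xi_j$ so as to maximize the second moment for either $\theta$ or $\theta'$, and put $Z_j=T_j(X_j)$. In both cases $Z_0\sim\nu_0$ and $\mathbb E\mathcal G\le C\epsilon$. The law of $\bar Z$ is $\Gamma_\theta(\xi)$ in the first case and is within $\epsilon$ of $\Gamma_{\theta'}(\xi)$ in the second. By (11), both laws are within $C(\epsilon/r+r^{\gamma-d+1})$ of $J\#\nu_0$ in $W_1$. Take $r=\epsilon^{1/(\gamma-d+2)}$. ∎

On $\mathcal S$ we have $|d_{\mathcal W}^2(\eta,\mu)-d_{\mathcal W}^2(\eta,\mu')|\le CW_1(\mu,\mu')$. By the standard entropy bound for Lipschitz functions, $\Theta_{\gamma,L}$ has an $\epsilon$-net of size $\exp(C\epsilon^{-d})$ in the distance of Lemma S3. Hoeffding's inequality on this net, with $\epsilon=n^{-1/(2\beta+d)}$, gives
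$$
\mathbb E\sup_{\Theta_{\gamma,L}}|M_n-M|\le C(\epsilon^\beta+\epsilon^{-d/2}n^{-1/2})\le Cn^{-\beta/(2\beta+d)} .\tag{12}
$$

We next recall the variance inequality of Chewi et al. (2020, Theorem 6), with its short proof. Write $T_\varepsilon=\nabla\phi$ with $\phi(0)=0$, so that $\mathbb E\phi(x)=|x|^2/2$. Let $\mu^*=\Gamma_{\theta^*}(\xi)$. Couple $X\sim\mu$ and $Z\sim\mu^*$ so that $(X,T_\varepsilon(Z))$ is optimal. Strong convexity gives
$$
\phi(X)\ge\phi(Z)+\langle T_\varepsilon(Z),X-Z\rangle+\tfrac14|X-Z|^2 .
$$
It follows that
$$
d_{\mathcal W}^2(\mu,\eta)-d_{\mathcal W}^2(\mu^*,\eta)\ge\int(|x|^2-2\phi)\,d(\mu-\mu^*)+\tfrac12d_{\mathcal W}^2(\mu,\mu^*).
$$
Taking $\mu=\Gamma_\theta(\xi)$ and averaging yields $M(\theta)-M(\theta^*)\ge\frac12d_P^2(\Gamma_\theta,\Gamma_{\theta^*})$. Hence
$$
\mathbb E\,d_P^2(\Gamma_{\hat\theta},\Gamma_{\theta^*})\le2e_n+4\,\mathbb E\sup|M_n-M|,
$$
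and (12) gives the stated bound.

Finally, replace each $\eta_i$ by its empirical measure $\eta_i^m$. This changes $M_n$ by at most $Cn^{-1}\sum_iW_1(\eta_i^m,\eta_i)$, uniformly in $\theta$. For every distribution on $\mathcal S$, Theorem 1 of Fournier and Guillin (2015) implies $\mathbb EW_1(\eta^m,\eta)\le Cm^{-1/(d+1)}$. Any minimizer of the modified criterion, up to tolerance $1/m$, therefore has $e_n\le Cm^{-1/(d+1)}$. ∎
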